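# The Complexity of Detecting Trivariate Associations with Grids

Claude

*Autonomous unpublished manuscript*

**Abstract:** The trivariate information coefficient of $n$ data points is their largest normalized co-information over all grids with at most $n^\alpha$ cells, where $0<\alpha<1$ is fixed. In practice it is computed by heuristics. We determine the worst-case cost of approximating it, for either sign of the co-information (redundancy or synergy) and for any fixed number $d\ge3$ of variables. (1) Given a number $J\ge1$ that bounds, on all such grids, the mutual information between any one variable and the rest, a randomized algorithm finds a grid within any fixed $\varepsilon$ of the optimum in time $\exp(e^{O(J)})\,n^{O(1)}$. (2) Without such a bound, even detection is NP-hard: for a small absolute constant $c>0$ and some $\gamma>0$, it is NP-hard to distinguish a coefficient of at least $c$ from one of at most $n^{-\gamma}$. (3) For $\varepsilon<c$, the doubly exponential dependence on $J$ is necessary under the randomized exponential time hypothesis.

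**Keywords:** trivariate associations; maximal information coefficient (MIC); co-information; approximation scheme; hardness of approximation

## 1. Introduction

Large datasets are often screened for associations whose shape is unknown. The maximal information coefficient (MIC) [1] does this for two variables by searching for the most informative grid on their scatterplot. Liu, Wang, Yuan, Dang and Liu [2] define a trivariate version, which maximizes the normalized trivariate mutual information, or co-information, over cubic grids. They identify two difficulties: finding a grid that captures the relationship, and finding it quickly. Their procedure, QOTIC, equipartitions one axis and optimizes the other two in turn. They also ask for an extension to more variables.

The distance between the output of this procedure and the true maximum is not bounded in [2]. The bivariate theory does not apply, because refining a grid never lowers mutual information but can change co-information in either direction. It has therefore been unclear whether any method can overcome both difficulties.

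We show that the answer depends on how much information $J$ one variable can share with the others on an admissible grid. There are three results, each valid for both signs of the co-information and every fixed $d\ge 3$.

1. Given an upper bound on $J$, a randomized search finds a grid within any fixed additive error of the optimum. Its time is doubly exponential in the bound and polynomial in $n$ (Theorem 1). This gives polynomial time, with high probability, on samples of any signal with a fixed share of independent Gaussian noise in each coordinate (Corollary 1).
2. On unrestricted data, it is NP-hard to distinguish a coefficient above a small absolute constant from a polynomially small one (Theorem 2). Unless P = NP, every deterministic polynomial-time grid search, including QOTIC, therefore gives vanishing scores to some associations of constant strength.
3. For small errors, the double exponential is necessary under the randomized exponential time hypothesis, and polynomial time ends at $J=\Theta(\log\log n)$ (Theorem 3).

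Section 2 reviews earlier work. Section 3 gives the definitions, the algorithm and its analysis. Section 4 proves the lower bounds, Section 5 treats random samples, and Section 6 concludes.

## 2. Related Works

Earlier work falls into three groups. The first concerns grid statistics. For two variables, Reshef et al. [3] showed that the population MIC is obtained by refining one axis indefinitely and optimizing the other with the dynamic program of [1]. This yields a consistent polynomial-time estimator, and it relies on monotonicity under refinement. Multivariate versions use co-information [2,4,5] or total correlation [6]. We know of no approximation guarantee or hardness result for the co-information versions.

The second group concerns the complexity of partitioning. Separating two classes in the plane with the fewest grid lines is NP-hard [7], and parameterized and exact algorithms are given in [8,9]. Related array partitioning problems are studied in [10]. In these problems the cuts are a scarce resource. The gap in Lemma 6 below holds even with an unlimited number of cuts. Among other information objectives, Bruno and Vaccaro [11] prove that the information bottleneck and the privacy funnel are NP-hard to approximate within inverse-polynomial additive errors.

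The third group supplies techniques. Guessing an optimal solution on a small random sample is the exhaustive sampling method for dense constraint problems [12,13]. We adapt it to bins that are not known in advance, with an information bound in place of density. Encoding Max-Cut by a bilinear form on 0/1 vectors is familiar from the cut norm [14]. The main new step in our reduction uses the order of the axes to cancel the contribution of every grid when the graph has no large cut.

## 3. Proposed Method

Throughout, an integer $d\ge3$, a rational $\alpha\in(0,1)$ and a sign $\omega\in\{+1,-1\}$ are fixed. Logarithms are natural, $h$ is the binary entropy function, and $[d]=\{1,\dots,d\}$.

### 3.1. Trivariate Mutual Information

For discrete variables $U_1,\dots,U_d$, write $U_S=(U_i)_{i\in S}$. Their co-information is

$$I(U_1;\dots;U_d)=\sum_{\emptyset\ne S\subseteq[d]}(-1)^{|S|+1}H(U_S)=\sum_{S\subseteq[d-1]}(-1)^{|S|}H(U_d\mid U_S).\tag{1}$$

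It is symmetric, and it vanishes when one variable is constant. For $d=3$ it is the trivariate mutual information of [2]:

$$I(U;V;W)=I(U;W)+I(V;W)-I(U,V;W).\tag{2}$$

Positive values are called redundancy and negative values synergy.

We use Fano's inequality in the following form. If $W$ and $W'$ take values in the same set of size $r$ and differ with probability at most $p\le1/2$, then

$$H(W\mid W')\le p\log r+h(p).\tag{3}$$

By coupling, the right side also bounds the entropy difference of two laws on that set at total variation distance at most $p$.

### 3.2. Trivariate Information Coefficient

Let $D$ consist of $n$ points in $\mathbb R^d$, with $n^\alpha\ge2^d$. A grid partitions axis $i$ into $k_i\ge2$ intervals, called bins. As in [3], bins may be empty. The grid is *admissible* if $k_1\cdots k_d\le n^\alpha$. We write $U_i$ both for the partition of axis $i$ and for the bin of a uniformly random point of $D$.

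**Definition 1.** *The score of a grid is $\omega I(U_1;\dots;U_d)/\log\min_i k_i$. The information coefficient $Q_\omega(D)$ is the largest score of an admissible grid.*

For $d=3$, the coefficient $Q_{+1}$ is the maximum of the trivariate characteristic matrix in Definition 5 of [2]. A trivial grid, with all points in one cell, has score zero. Hence $Q_\omega(D)\ge0$.

**Definition 2.** *The shared information $J(D)$ is the maximum of $I(U_i;U_{[d]\setminus\{i\}})$ over all axes $i$ and all admissible grids.*

### 3.3. Generating a Near-Optimal Grid

Fix $\varepsilon\in(0,1)$ and a number $J\ge\max\{1,J(D)\}$. Choose a rational $\vartheta\in(0,1/(2d))$, depending only on $d$ and $\varepsilon$, such that

$$d\,2^{d-1}\Big((d+1)\vartheta+\frac{h(d\vartheta)}{\log2}\Big)\le\frac\varepsilon2.\tag{4}$$

Rank the points from $1$ to $n$ on each axis, breaking ties arbitrarily. Bins become intervals of ranks, and cuts between tied values are not allowed. We identify a set of ranks with the corresponding set of points. The uniform measure on $D$ is denoted by $P$.

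**Definition 3.** *Let $A$ be a nonempty interval of ranks, and let $\ell$ be the largest power of two not exceeding $\max\{1,\vartheta|A|/2\}$. The core of $A$ is the union of the aligned intervals $\{q\ell+1,\dots,(q+1)\ell\}$, $q\in\mathbb Z$, contained in $A$.*

The core omits at most $2(\ell-1)\le\vartheta|A|$ ranks. It consists of fewer than $4/\vartheta$ consecutive aligned intervals. Consequently, each rank belongs to at most

$$M=\lceil16\vartheta^{-2}(1+\log_2n)\rceil$$

distinct cores. Set

$$K=e^{(J+3)/\vartheta},\qquad \eta=\frac1{3d\,2^d},\qquad t=\Big\lceil\frac{K^2\log(2M)}{\eta^2\vartheta^2}\Big\rceil.$$

For a set $S$ of axes, an *$S$-box* is an intersection of one core from each axis in $S$. The $\emptyset$-box is $D$.

**Definition 4.** *Given sampled points $p_1,\dots,p_t$, an $S$-seed is a list $B_1,\dots,B_t$ in which each $B_s$ is either empty or an $S$-box containing $p_s$. For a partition $W$ of axis $d$, the seed assigns to a partition $U$ of another axis the value*

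$$\widehat H(U)=\sum_A P(A)\,\frac1t\sum_{s=1}^t w(A,B_s),\qquad w(A,B)=\min\Big\{K,\frac{P(A\cap B)}{P(A)P(B)}\Big\}\,H(W\mid A\cap B).\tag{5}$$

*Here $A$ ranges over the cores of the nonempty bins of $U$, and $w(A,B)=0$ when $A\cap B=\emptyset$.*

A seed is a guess about the bins of the sampled points on the axes in $S$, and (5) estimates $H(W\mid U,U_S)$. The estimate is a sum over the bins of $U$. Any linear combination of such estimates can therefore be maximized over partitions with $k$ bins by the usual dynamic program on the last cut, in $O(kn^2)$ steps.

**Algorithm 1: Seeded grid search.**

1. Try each axis in the role of axis $d$. Try all sizes $k_1,\dots,k_{d-1}\ge r\ge2$ with $k_1\cdots k_{d-1}r\le n^\alpha$ and $r\le\exp(2^{d-1}J/\varepsilon)$.
2. Divide the range $[0,n]$ of cut positions on axis $d$ into $\lceil r/\vartheta\rceil$ equal windows. Mark one allowed cut in each window that has one. Try every $r$-bin partition $W$ that uses only marked cuts.
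3. For each $i\in[d-1]$ and each $S\subseteq[d-1]\setminus\{i\}$, draw a fresh sample of $t$ independent uniform points of $D$.
4. Try every way of choosing one $S$-seed for each of these samples, and call the resulting estimates $\widehat H_{i,S}$. For each $i$, let $U_i$ be a $k_i$-bin partition of axis $i$ maximizing $-\omega\sum_S(-1)^{|S|}\widehat H_{i,S}(U_i)$, with ties resolved by a fixed rule. Record the score of $(U_1,\dots,U_{d-1},W)$.
5. Return the best recorded grid, or the trivial grid if it scores higher.

For $d=3$, each branch optimizes two axes by dynamic programming, as QOTIC does. The seeds replace its initial equipartitions.

### 3.4. Time Complexity

Step 1 has at most $dn^d$ choices. Up to the placement of empty bins, Step 2 has at most $2^{\lceil r/\vartheta\rceil}=\exp(e^{O(J)})$ choices. The number of choices in Step 4 is at most

$$(M^d+1)^{td2^d}=\exp\big(O(K^2\log^2(2M))\big)\le\exp\big(O(K^4)+\log^4(2M)\big).$$

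Here $K^4=e^{O(J)}$, and $\exp(\log^4(2M))=O(n)$ because $M=O(\log n)$. Each branch takes time polynomial in $n$ and $t$. The total is at most

$$\exp(e^{CJ})\,n^{C'},\qquad C=C(d,\varepsilon),\quad C'=C'(d).\tag{6}$$

Arithmetic with $O(J+\log n)$ bits keeps the total numerical error below $\varepsilon/2$. We analyze exact arithmetic below.

### 3.5. Mathematical Analysis

**Theorem 1.** *Given $D$ and $J\ge\max\{1,J(D)\}$, Algorithm 1 runs in time (6). With probability at least $2/3$, it returns an admissible grid of score at least $Q_\omega(D)-\varepsilon$.*

The proof uses two lemmas. The first controls the passage to cores and the truncation at $K$. The second shows that one seed works for all partitions of an axis at once.

In both lemmas, $W$ is a fixed partition with $r$ bins, and $V=U_S$ is the joint bin of fixed partitions of at most $d-2$ axes. The *core box* of a cell of $V$ is the intersection of the cores of its sides. For a partition $U$ of a further axis, put

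$$\widetilde H(U)=\sum_{A,B}P(A)P(B)\,w(A,B),$$

where $A$ ranges over the cores of the bins of $U$ and $B$ over the core boxes of $V$.

**Lemma 1.** *If $I(U;V)\le J$, then $0\le H(W\mid U,V)-\widetilde H(U)\le d\vartheta\log r+h(d\vartheta)$.*

**Proof.** Let $E$ be the event that the random point lies both in the core of its $U$-bin and in the core box of its $V$-cell. Then $P(E^c)\le(d-1)\vartheta$. Conditioning also on the indicator of $E$ lowers $H(W\mid U,V)$ by at most $h(d\vartheta)$. Discarding the contribution of $E^c$ lowers it by at most a further $(d-1)\vartheta\log r$. What remains is

$$\sum_{A,B}P(A\cap B)\,H(W\mid A\cap B).\tag{7}$$

Let $U^\circ$ equal $U$ when the point lies in the core of its bin, and a blank symbol otherwise. Define $V^\circ$ likewise. Each is determined by the original variable and one extra bit, so $I(U^\circ;V^\circ)\le J+2\log2$.

Let $\iota$ be the logarithm of the ratio of the joint law of $(U^\circ,V^\circ)$ to the product of its marginals. Since $\mathbb E\max\{-\iota,0\}\le\mathbb Ee^{-\iota}\le1$, we have $\mathbb E\max\{\iota,0\}\le J+3$. By Markov's inequality, the sets $A\cap B$ with $P(A\cap B)>KP(A)P(B)$ have total mass at most $(J+3)/\log K=\vartheta$. Truncation at $K$ therefore lowers (7) by at most $\vartheta\log r$, and it produces $\widetilde H(U)$. □

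The *true seed* of a sample is defined as follows. The box $B_s$ is the core box of the $V$-cell of $p_s$ if that box contains $p_s$, and is empty otherwise. Put

$$\Delta_r=(d+1)\vartheta\log r+h(d\vartheta).$$

**Lemma 2.** *With probability at least $1-\eta$, the true seed satisfies $|\widehat H(U)-H(W\mid U,V)|\le\Delta_r$ simultaneously for all $U$ with $I(U;V)\le J$.*

**Proof.** For each core $A$, let

$$\xi(A)=\frac1t\sum_s w(A,B_s)-\sum_BP(B)\,w(A,B).$$

This is a centered average of $t$ independent variables with values in $[0,K\log r]$. The cores of the bins of any $U$ are disjoint, so

$$\sup_U|\widehat H(U)-\widetilde H(U)|\le\frac1n\sum_{q=1}^n\max_{A\ni q}|\xi(A)|.$$

Each maximum involves at most $M$ cores. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables bound its expectation by

$$K(\log r)\sqrt{\frac{\log(2M)}{2t}}\le\eta\vartheta\log r.$$

By Markov's inequality, the supremum is at most $\vartheta\log r$ with probability at least $1-\eta$. Now apply Lemma 1. □

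**Proof of Theorem 1.** If $Q_\omega(D)\le\varepsilon$, the trivial grid suffices. Otherwise, take an optimal grid $(U_1^*,\dots,U_{d-1}^*,W^*)$, with the axes renamed so that $W^*$ has the smallest number $r$ of bins. By (1), its co-information equals $-\sum_{S\subseteq[d-1]}(-1)^{|S|}I(W^*;U_S^*)$. Hence $\varepsilon\log r\le2^{d-1}J$, and Step 1 tries its sizes.

Move each cut of $W^*$ to the marked cut in its window. This preserves the order of the cuts and changes the bin of at most $\vartheta n$ points. Step 2 tries the resulting partition $W$. By (3), each of the $2^{d-1}$ conditional entropies in (1) changes by at most $\Delta_r$.

Next replace $U_1^*,\dots,U_{d-1}^*$ one at a time. At stage $i$, the current grid uses the computed partitions on the axes before $i$ and the optimal partitions on axes $i,\dots,d-1$. For each $S$, follow the branch that chooses the true seed for the current partitions on $S$. These partitions depend only on the samples of earlier stages.

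Substituting any $k_i$-bin partition $U$ on axis $i$ gives an admissible grid, so $I(U;U_S)\le J$. Lemma 2 therefore applies, conditionally on the earlier samples. With probability at least $1-d2^d\eta=2/3$, its conclusion holds for all $i$ and $S$.

The part of $\omega I$ that depends on axis $i$ is

$$-\omega\sum_{S\subseteq[d-1]\setminus\{i\}}(-1)^{|S|}H(W\mid U,U_S).$$

Step 4 maximizes this function up to a uniform error of $2^{d-2}\Delta_r$. Replacing $U_i^*$ by $U_i$ thus loses at most $2^{d-1}\Delta_r$. Including the rounding of $W^*$, the total loss is at most $d2^{d-1}\Delta_r$. By (4), this is at most $(\varepsilon/2)\log r$. □

## 4. Comparisons with Other Methods

We now compare Algorithm 1 with all possible algorithms. We use the randomized exponential time hypothesis (ETH) [15] in the following form: no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $2^{o(N)}$.

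**Theorem 2.** *There are an absolute constant $c>0$ and a constant $\gamma=\gamma(\alpha)>0$ such that it is NP-hard to distinguish*

$$Q_\omega(D)\ge c\qquad\text{from}\qquad Q_\omega(D)\le n^{-\gamma}.$$

*For $d=3$, this holds even for data without ties on any axis.*

**Theorem 3.** *Assume randomized ETH and fix $0<\varepsilon<c$. Consider the task of finding, with probability at least $2/3$, an admissible grid of score at least $Q_\omega(D)-\varepsilon$. There are constants $C_1,C_2>0$ such that the task can be solved in polynomial time under the promise $J(D)\le C_1\log\log n$, but not under the promise $J(D)\le C_2\log\log n$. In particular, the time in Theorem 1 cannot be improved to $\exp(e^{o(J)})\,n^{O(1)}$.*

For a graph $\Gamma$, with parallel edges allowed, let $\operatorname{mc}(\Gamma)$ be the largest fraction of edges in a cut. We use the following consequence of the PCP theorem [16,17]. There are rationals $0<\theta_0<\theta_1<1$ and a polynomial-time map from 3-SAT formulas to graphs such that satisfiable formulas give $\operatorname{mc}(\Gamma)\ge\theta_1$ and unsatisfiable formulas give $\operatorname{mc}(\Gamma)\le\theta_0$.

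We turn $\Gamma$ into a density on the cube. Fine cuts on the first two axes earn a gain governed by $\operatorname{mc}(\Gamma)$. However, an interval partition that is fine in a region also reveals which half of the axis contains that region. The density is arranged so that this incurs a loss, which exceeds the gain whenever $\operatorname{mc}(\Gamma)\le\theta_0$.

### 4.1. A Density Built from a Graph

Let $\Gamma$ have $m$ edges and no isolated vertices. By taking disjoint copies, we may assume that $m$ is large.

Divide $[0,1)$ into $8m^3$ equal half-open *atoms*, grouped as follows.

- There are two *halves*, each consisting of $m$ consecutive *blocks*.
- Each block consists of one *segment* for each vertex $i$.
- The segment of $i$ consists of $m\deg(i)$ consecutive *pairs* of adjacent atoms.

Each point has three labels $(\sigma_0,i,\sigma)$. The sign $\sigma_0$ specifies its half, $i$ is the vertex of its segment, and the sign $\sigma$ specifies its atom within its pair.

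Let $\delta\in(0,1/8]$ be a small rational constant, to be fixed in Lemma 6. Put

$$\lambda=(\theta_0+\theta_1)/8,\qquad\rho=-\omega\lambda\delta.$$

Generate $(X,Y,Z)$ in four steps.

1. Draw signs $(\sigma_0,\tau_0)$ with probabilities $(1+\rho\sigma_0\tau_0)/4$.
2. Independently, draw a uniform oriented edge $(i,i')$ and a fair sign $\kappa$. Set $j=i$ if $\kappa=1$, and $j=i'$ otherwise. Then draw signs $(\sigma,\tau)$ with probabilities $(1+\omega\delta\kappa\sigma\tau)/4$.
3. Draw $X$ and $Y$ independently and uniformly from the points with labels $(\sigma_0,i,\sigma)$ and $(\tau_0,j,\tau)$, respectively.
4. Draw a sign $\zeta$ with conditional mean $\delta(\sigma_0+\tau_0+\sigma+\tau)$. Draw $Z$ uniformly from $[0,1/2)$ if $\zeta=-1$, and from $[1/2,1)$ otherwise.

All three marginals are uniform. Since $\mathbb E[\kappa\mid i]=\mathbb E[\kappa\mid j]=0$, we have

$$\mathbb E[\tau\mid X]=\mathbb E[\sigma\mid Y]=0,\qquad\mathbb E[\tau_0\mid X]=\rho\sigma_0,\qquad\mathbb E[\sigma_0\mid Y]=\rho\tau_0.\tag{8}$$

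For vectors $u,v$ indexed by the vertices, with entries in $[0,1]$, define

$$\Lambda(u,v)=\mathbb E[\kappa u_iv_j]=\tfrac14\,\mathbb E[(u_i-u_{i'})(v_i-v_{i'})].$$

This form is bilinear, so its maximum is attained at 0/1 vectors. For such vectors, the product on the right is at most $|u_i-u_{i'}|$. Hence

$$\Lambda(u,v)\le\operatorname{mc}(\Gamma)/4,\tag{9}$$

with equality when $u=v$ is the indicator of one side of a maximum cut.

### 4.2. Performance of an Arbitrary Grid

In this subsection, $U,V,W$ are the bins of $X,Y,Z$ in a grid of any size. Bins are taken to be half-open, and all implied constants are absolute. Put

$$a=\mathbb E[\zeta\mid U],\quad b=\mathbb E[\zeta\mid V],\quad\mu=\mathbb E[\zeta\mid U,V],\quad\nu=\mathbb E\big[\mathbb E[\zeta\mid W]^2\big].$$

Then $|a|,|b|,|\mu|\le4\delta\le1/2$ and $0\le\nu\le1$.

**Lemma 3.** $I(U;V;W)=\nu\Big\{\mathbb E[ab]+O\big(\mathbb E[(\mu-a-b)^2+a^2b^2]\big)\Big\}.$

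**Proof.** Let $\pi$ be the law of $W$, and let $g(w)=\mathbb E[\zeta\mid W=w]$. Then $|g|\le1$, $\sum\pi g=0$ and $\sum\pi g^2=\nu$. The sign $\zeta$ is fair, and $W$ is independent of $(U,V)$ given $\zeta$. The conditional laws of $W$ given $U$, given $V$ and given $(U,V)$ are therefore

$$\pi(1+ag),\qquad\pi(1+bg),\qquad p=\pi(1+\mu g).$$

The naive Bayes prediction $q=\pi(1+ag)(1+bg)/(1+\nu ab)$ is also a probability vector, and $q\ge\pi/5$. By (2),

$$I(U;V;W)=\mathbb E\log(1+\nu ab)-\mathbb E\,\mathrm{KL}(p\,\|\,q).$$

The first term is $\nu\mathbb E[ab]+O(\nu\mathbb E[a^2b^2])$. For the second, direct expansion gives

$$\frac{p-q}{\pi}=\frac{(\mu-a-b)g+ab(\nu-g^2+\nu\mu g)}{1+\nu ab}.$$

Since $\sum\pi g^4\le\nu\le1$, it follows that

$$0\le\mathrm{KL}(p\,\|\,q)\le\sum\frac{(p-q)^2}{q}=O\big(\nu((\mu-a-b)^2+a^2b^2)\big).\qquad\square$$

Call a bin *central* if its interior contains $1/2$. Call a partition *clean* if its central bin, when present, is a union of blocks, and every bin is either contained in a segment or is a union of pairs.

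**Lemma 4.** *The partitions $U$ and $V$ can be made clean while changing $I(U;V;W)$ by $O((\log m)/m)$.*

**Proof.** Enlarge the central bin of $U$, if there is one, to the smallest union of blocks containing it. This affects a set of measure at most $1/m$.

Next, in each segment that contains cuts, take the pairs containing the first and last of those cuts. Move every cut in these pairs to the left end of its pair. This leaves the central bin unchanged. It affects measure at most $2/m$, because each segment has at least $m$ pairs.

The first and last cuts of each segment are now ends of pairs. A bin that is not contained in a segment starts at $0$ or at the last cut of a segment. It ends at $1$ or at the first cut of a segment. Such a bin is a union of pairs, so the new partition $U'$ is clean.

Keeping the bin labels, we have $\Pr(U\ne U')\le3/m$. Data processing, followed by conditioning on the indicator of $U\ne U'$, gives

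$$I(U;W\mid U',V)\le I(U;\zeta\mid U',V)\le h(3/m)+(3/m)\log2.$$

The same bound holds with $U$ and $U'$ exchanged, and with $V$ omitted. Thus each term of (2) changes by $O((\log m)/m)$. Repeat the procedure for $V$. □

For clean $U$ and $V$, define

$$x=\mathbb E[\sigma_0\mid U],\quad y=\mathbb E[\tau_0\mid V],\quad\varphi=\mathbb E[\sigma\mid U],\quad\psi=\mathbb E[\tau\mid V],\quad\Pi=\mathbb E[x^2]\,\mathbb E[y^2].$$

For each vertex $k$, let $u_k\in[0,1]$ be the average of $\varphi^2$ over the segment of $k$ in the block containing $X$. Define $v_k$ in the same way from $\psi$ and $Y$. The vectors $u$ and $v$ are random, and depend only on the two blocks.

**Lemma 5.** *For clean $U,V$ and arbitrary $W$,*

$$\omega I(U;V;W)=\nu\delta^3\big\{\mathbb E\Lambda(u,v)-\lambda\Pi+O(\delta)\,\Pi\big\},\qquad\mathbb E\Lambda(u,v)\le(1+\delta)\frac{\operatorname{mc}(\Gamma)}4\,\Pi.\tag{10}$$

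The error term must be proportional to $\Pi$ for the proof of Lemma 6, since a grid can make $\Pi$ arbitrarily small.

**Proof.** *Structure of clean partitions.* Outside the central bin, $x=\sigma_0$. On the central bin, $x$ is constant and $\varphi=0$. So $x$ depends only on the block of $X$, and $|\varphi|\le|x|$.

The function $\varphi$ vanishes on every bin that is a union of pairs. In any segment, the bins contained in that segment together form a union of pairs. It follows that $\varphi$ has average zero on each segment, and that $\varphi\sigma$ and $\varphi^2$ have equal averages there. The same facts hold for $y$ and $\psi$.

The two blocks are jointly independent of $(i,j,\kappa,\sigma,\tau)$. Their joint law has density $1+\rho\sigma_0\tau_0$ with respect to the product of their laws. Hence

$$\mathbb E[x^2y^2]\le(1+\delta)\Pi,\qquad\mathbb E[xy]=\rho\,\mathbb E[x\sigma_0]\,\mathbb E[y\tau_0]=\rho\Pi.\tag{11}$$

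If either bin is central, then $\Lambda(u,v)=0$. Otherwise $x^2y^2=1$. Together with (9) and (11), this proves the inequality in (10).

*The main term.* By (8),

$$a=\delta\big((1+\rho)x+\varphi\big),\qquad b=\delta\big((1+\rho)y+\psi\big).\tag{12}$$

Given both blocks, $X$ is uniform on its block. Thus $\mathbb E[\varphi y]=0$, and likewise $\mathbb E[x\psi]=0$. Given the blocks and $(i,j,\kappa,\sigma,\tau)$, the variables $\varphi$ and $\psi$ are independent, with means $u_i\sigma$ and $v_j\tau$. Thus $\mathbb E[\varphi\psi]=\omega\delta\,\mathbb E\Lambda(u,v)$. We obtain

$$\omega\,\mathbb E[ab]=\delta^3\big\{\mathbb E\Lambda(u,v)-(1+\rho)^2\lambda\Pi\big\}.\tag{13}$$

*The error term.* We show that, pointwise,

$$|ab|+|\mu-a-b|=O(\delta^2|xy|).\tag{14}$$

The bound on $|ab|$ follows from (12).

A clean bin is central, or lies in one segment, or is a union of pairs within one half. In each case, the labels $\sigma_0,i,\sigma$ are mutually independent given the bin. They are also independent unconditionally. By Bayes' rule, the probability of the bin given the labels is proportional to

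$$(1+x\sigma_0)\,L(i)\,(1+\varphi\sigma)$$

for some function $L\ge0$. For the central bin, $L\equiv1$ and $\varphi=0$. A similar formula holds for $V$, with a function $L'$. The posterior law of the labels and $\kappa$ given $(U,V)$ is therefore proportional to the product of

$$(1+\rho\sigma_0\tau_0)(1+x\sigma_0)(1+y\tau_0)\tag{15}$$

and

$$\Pr(i,j,\kappa)\,L(i)L'(j)\,(1+\omega\delta\kappa\sigma\tau)(1+\varphi\sigma)(1+\psi\tau).\tag{16}$$

Summing over the four sign patterns in (15) gives

$$\mathbb E[\sigma_0+\tau_0\mid U,V]=\frac{(1+\rho)(x+y)}{1+\rho xy}=(1+\rho)(x+y)+O(\delta|xy|).\tag{17}$$

We claim also that

$$\mathbb E[\sigma+\tau\mid U,V]=\varphi+\psi+O(\delta|xy|).\tag{18}$$

If the $U$-bin is central, (16) gives the same posterior as conditioning on $V$ alone. By (8), the left side of (18) is then exactly $\psi=\varphi+\psi$. The case of a central $V$-bin is symmetric.

If neither bin is central, then $|xy|=1$. Conditional also on $(i,j,\kappa)$, the calculation used for (17) gives the mean

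$$\frac{(1+\omega\delta\kappa)(\varphi+\psi)}{1+\omega\delta\kappa\varphi\psi}=\varphi+\psi+O(\delta).$$

Averaging over $(i,j,\kappa)$ proves (18).

Equations (12), (17) and (18) give (14). By (11) and (14), the error inside the braces of Lemma 3 is $O(\delta^4\Pi)$. Combining this with (13) proves (10). □

**Lemma 6.** *There are absolute constants $\delta,c>0$ with the following properties.*

*(a) If $\operatorname{mc}(\Gamma)\le\theta_0$, then every grid, of any size, has $\omega I(U;V;W)\le O((\log m)/m)$.*

*(b) If $\operatorname{mc}(\Gamma)\ge\theta_1$, then some grid with $W=\zeta$ and at most $8m^3$ bins on each other axis has $\omega I(U;V;W)\ge c$.*

**Proof.** Let $\theta=(\theta_1-\theta_0)/8$, so that $\lambda=\theta_0/4+\theta=\theta_1/4-\theta$.

In case (a), the expression in braces in (10) is at most $(-\theta+O(\delta))\Pi$. This is nonpositive for small $\delta$. Every clean grid thus has $\omega I\le0$, and Lemma 4 covers all other grids.

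In case (b), let $S$ be one side of a maximum cut. On each of the first two axes, split the segments of vertices in $S$ into atoms, and make every other segment a single bin. These partitions are clean, with $\Pi=1$ and $u=v=\mathbf 1_S$. Cutting the third axis at $1/2$ gives $\nu=1$. By (9) and (10), $\omega I\ge\delta^3(\theta-O(\delta))$. Fix $\delta$ small enough for both cases, and put $c=\delta^3\theta/2$. □

### 4.3. From the Density to a Dataset

Let $\beta=\lceil14/(\alpha(1-\alpha))\rceil$. Implied constants may now depend on $\alpha$ and $d$.

**Lemma 7.** *For large $m$ and any $n\ge m^\beta$, one can construct in time $n^{O(1)}$ a dataset $D$ of $n$ points in $\mathbb R^d$ such that $J(D)\le\log m+3$ and*

$$\operatorname{mc}(\Gamma)\ge\theta_1\ \Rightarrow\ Q_\omega(D)\ge c,\qquad\operatorname{mc}(\Gamma)\le\theta_0\ \Rightarrow\ Q_\omega(D)=O\Big(\frac{\log m}m\Big).$$

*For $d=3$, the dataset has no ties.*

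**Proof.** First let $d=3$. The density is constant on each of $T=128m^6$ boxes, whose masses are rational and computable in polynomial time. Allocate the $n$ points so that the count in each box is within one of $n$ times its mass.

Place the points of each box as a rescaled Hammersley set. For every $N\ge1$, this is an explicit set of $N$ rational points in $[0,1)^3$ such that every axis-parallel box of volume $s$ in the cube contains $Ns+O(\log^2(2N))$ of them [18]. Consequently, the empirical and population masses of any axis-parallel box differ by $O(T\log^2n/n)$.

Move each coordinate by less than $1/n$ to remove ties. The bound persists, because enlarging or shrinking a box by $1/n$ changes its population mass by $O(1/n)$, the marginals being uniform.

On every admissible grid, the empirical and population tables are therefore at total variation distance $O(m^6n^{\alpha-1}\log^2n)$. By (3), all their joint and marginal entropies differ by

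$$O(m^6n^{\alpha-1}\log^3n)=O(m^6n^{(\alpha-1)/2})=O(1/m).$$

The grid of Lemma 6(b) is admissible, since $n^\alpha\ge m^{14}$. Its score is at least $(c-O(1/m))/\log2\ge c$. Lemma 6(a) gives the other implication.

Given its labels, $X$ is independent of $(Y,Z)$. The labels take at most $8m$ values, so $I(X;Y,Z)\le\log(8m)$. The same holds with $X$ and $Y$ exchanged, and $I(Z;X,Y)\le\log2$. Hence $J(D)\le\log(8m)+O(1/m)\le\log m+3$.

For $d>3$, replace the third coordinate $z$ of each point by $d-2$ copies of $\mathbf 1[z\ge1/2]$. If a partition of some copy merges its two values, the co-information is zero. Otherwise, by (1), it equals the trivariate co-information of the first two axes and this indicator. The corresponding trivariate grid is admissible, so the same upper bounds hold. The grid of Lemma 6(b) also remains admissible for large $m$. □

**Proof of Theorem 2.** Apply Lemma 7 with $n=m^\beta$, and set $\gamma=1/(2\beta)$. For large $m$, the bound $O((\log m)/m)$ is below $m^{-1/2}=n^{-\gamma}$. □

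**Proof of Theorem 3.** For the positive statement, take $C_1=1/C$ and $J=\max\{1,C_1\log\log n\}$ in (6).

For the negative statement, start from a 3-SAT formula with $N$ variables and no repeated clauses. After taking disjoint copies if necessary, its graph has $N\le m\le N^k$ edges, for an absolute constant $k$. Apply Lemma 7 with $n=2^{\lceil\sqrt N\rceil}$. For large $N$, we have $n\ge m^\beta$ and

$$J(D)\le k\log N+3\le3k\log\log n.$$

A grid within $\varepsilon$ of the optimum scores at least $c-\varepsilon$ if the formula is satisfiable. Every admissible grid scores at most $o(1)$ if it is not. A polynomial-time algorithm for $C_2=3k$ would thus decide satisfiability in time $2^{O(\sqrt N)}$, contradicting randomized ETH.

Finally, a running time of $\exp(e^{o(J)})\,n^{O(1)}$ would be polynomial at $J=C_2\log\log n$. □

## 5. Exploring Noisy Samples for Associations

The equitability experiments in [2] use curves with additive Gaussian noise. When every coordinate is noisy, the noise level supplies the bound that Algorithm 1 needs, whatever the shape of the curve.

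**Corollary 1.** *Let $D$ be an i.i.d. sample of size $n$ from $(X_1,\dots,X_d)$, where $I(X_i;X_{[d]\setminus\{i\}})\le J_0$ for all $i$. Run with $J=J_0+1$, Algorithm 1 returns a grid within $\varepsilon$ of $Q_\omega(D)$ with probability at least $2/3-o(1)$, uniformly over such distributions.*

*In particular, let $X_i=F_i+G_i$, where $F$ is any random vector with finite variances and the $G_i$ are nondegenerate Gaussians, independent of each other and of $F$. If $\operatorname{Var}F_i/\operatorname{Var}X_i\le R^2<1$ for all $i$, one may take*

$$J_0=\tfrac12\log\frac1{1-R^2}.$$

**Proof.** We use the standard argument for data-dependent partitions [19]. Let $\mathcal A$ be the class of unions of cells of admissible grids. Such a grid has at most $n^\alpha$ cuts and at most $n^\alpha$ cells. Hence $\mathcal A$ selects at most $s_n=\exp(O(n^\alpha\log n))$ subsets of any $n$ points.

The Vapnik–Chervonenkis inequality [20, Theorem 12.5] states that the largest difference between empirical and population mass over $\mathcal A$ exceeds $z$ with probability at most $8s_ne^{-nz^2/32}$. With probability $1-o(1)$, every admissible table is therefore within total variation distance $O(\sqrt{n^{\alpha-1}\log n})$ of its population version. By (3) and data processing, $J(D)\le J_0+o(1)$. Theorem 1 now applies.

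In the Gaussian case, $X_i$ is independent of the other coordinates given $F_i$. Data processing and the capacity formula for the Gaussian channel give

$$I(X_i;X_{[d]\setminus\{i\}})\le I(X_i;F_i)\le\tfrac12\log\frac1{1-R^2}.\qquad\square$$

## 6. Conclusions and Future Works

For three or more variables, the worst-case cost of finding a near-optimal co-information grid is governed by the shared information $J$. A doubly exponential function of $J$, times a polynomial in $n$, is sufficient. For small errors it is also necessary under randomized ETH. Without a bound on $J$, it is NP-hard even to distinguish a constant coefficient from a vanishing one, for redundancy and for synergy alike.

These results have limitations. The constant $c$ is small, and the hard datasets are constructed rather than typical. For $d>3$, they contain tied values. The constants in Algorithm 1 are too large for direct use, and the theorems concern computation of the coefficient rather than its equitability. It remains open to find the largest $c$ for which detection is hard, and to decide whether a small number of seeds suffices on natural data.
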